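\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ce}{\mathbb{C}}
\newcommand{\Ze}{\mathbb{Z}}
\newcommand{\Qe}{\mathbb{Q}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ww}{\boldsymbol{w}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Short}{Short}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Compressive Phase Retrieval of Random Fixed-Point Complex Signals From Linearly Many Exact Intensities Via Integer Factoring}
\author{Claude}
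\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse signal in $\Ce^n$ is determined by $O(k)$ generic squared magnitudes, but the known efficient methods for unstructured random matrices need on the order of $k^2$. We show that for exact data from random fixed-point signals, integer factoring is enough to remove this gap. The matrix has i.i.d.\ entries from any fixed finite alphabet of at least two Gaussian integers, such as $\{\pm1\}$ or $\{\pm1,\pm\ii\}$. The support and the leading bits of the signal are arbitrary, and each nonzero entry ends in a sufficiently large polynomial number of random bits. For $k\ge C\log n$, we recover the signal up to its trivial ambiguities from $k+O(\log n)$ intensities, with high probability. At least $k$ are necessary. The algorithm factors each intensity once and is otherwise deterministic and polynomial-time, so it runs in polynomial time on a quantum computer. It does not tolerate noise. The proof combines lattice reduction, the typical number of prime factors of a Gaussian integer, and a bilinear exponential sum estimate.
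\end{abstract}

\section{Introduction}
A linear model $\yy=A\xx$ with $A\in\Ce^{N\times n}$ and $N<n$ does not determine $\xx$. If $\xx$ has only $k$ nonzero entries and $A$ is random, however, compressive sensing recovers it efficiently from $N=O(k\log(n/k))$ outputs. Many sensors report only the intensities
\begin{equation}\label{eq:pr}
b_i=|y_i|^2,\qquad i=1,\dots,N.
\end{equation}
Recovering a sparse $\xx$ from \eqref{eq:pr} is called \emph{compressive phase retrieval} (CPR) \cite{MRB}. The global phase of $\xx$ is always lost. If $A$ is a multiple of a real matrix, then $\xx$ and $\bar\xx$ cannot be distinguished either.

Ohlsson, Yang, Dong and Sastry \cite{OYDS} lifted \eqref{eq:pr} to a semidefinite program in $\xx\xx^H$. In their simulations with complex signals and small $k$, losing the phase cost few additional measurements. For identifiability this remains true for all $k$, since $4k-2$ generic intensities suffice \cite{AT}. For computation it has turned out differently. When $A$ has i.i.d.\ centered entries, $k\le\sqrt n$, and the nonzero entries of $\xx$ have comparable size, the guarantees for convex and iterative methods all ask for $N$ of order at least $k^2$. This leads to our question: \emph{Can a complex $k$-sparse signal be computed efficiently from $O(k)$ intensities when the matrix is as unstructured as a table of random signs?}

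The main contribution of this paper is a positive answer for exact data from random fixed-point signals, given the ability to factor integers. Let the entries of $A$ be i.i.d.\ on a fixed finite alphabet of at least two Gaussian integers. Let $\xx$ have any support of size $k\ge C\log(n/\delta)$. Let the real and imaginary parts of its nonzero entries consist of $L_0$ arbitrary leading bits followed by $L\ge CL_0(k/\delta)^{75}$ random bits. Theorem~\ref{thm:main} shows that
\[
N=k+O(\log(n/\delta))
\]
exact intensities suffice with probability $1-\delta$. The algorithm factors $b_1,\dots,b_N$ and then runs in deterministic time polynomial in $n$ and $L$. By Shor's algorithm \cite{Shor}, the whole computation takes quantum polynomial time. No method can succeed with fewer than $k$ intensities, so the count is asymptotically optimal when $k\gg\log(n/\delta)$.

The result concerns computational complexity. The word length is far beyond practice, and the data must be exact. We obtain no classical polynomial-time algorithm, and we do not settle the problem for noisy data or for exactly Gaussian matrices.

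\subsection{Background}
For real Gaussian measurements, Li and Voroninski \cite{LV} proved that the lifted program succeeds with $O(k^2\log n)$ intensities, and that nearly this many are necessary for programs of its type. Thresholded gradient methods have guarantees of the same order \cite{CLM}. Reductions from variants of planted clique \cite{BB} and low-degree calculations \cite{AV} give evidence of a quadratic barrier in related Gaussian models. Specially designed matrices avoid the barrier \cite{BR,SUPER}. Our concern is with matrices that have no such design.

Lattice reduction is known to help when data are very precise. It recovers a dense \emph{real} signal from $n+1$ Gaussian magnitudes \cite{AHSS,SZB}. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ} recover a discrete signal from a single magnitude, when the entries of $A$ carry much more precision than the signal. Our regime is the opposite one. An entry of $A$ may be a single bit, and an intensity holds only about a $1/k$ fraction of the bits of $\xx$.

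The closest idea is due to Connelly, Gortler and Theran \cite{CGT}. They reconstruct random points on a line from unlabeled distances by computing all short integer relations among the distances. Nguyen and Stern \cite{NS} used such relations earlier for the hidden subset sum problem. We borrow this step. In one dimension it works because a lost sign can be absorbed into an integer coefficient. A lost complex phase cannot be absorbed in this way, and that is the difficulty we address.

Factorization has been applied to recover an integer sequence from its complete periodic autocorrelation \cite{HS,Elser}. That problem is a single norm equation in a large cyclotomic field. Here we have many norm equations in $\Ze[\ii]$, coupled through an unknown set of columns. We know of no earlier polynomial-time algorithm, classical or quantum, with a subquadratic guarantee for complex signals with entries of comparable size, $k\le\sqrt n$, and i.i.d.\ centered measurement entries from a fixed alphabet.

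\section{CPR via Factoring}
Write $\GG=\Ze[\ii]$. A \emph{lattice square of side $X$} is a translate, by an element of $\GG$, of $\{0,\dots,X-1\}+\ii\{0,\dots,X-1\}$. We scale fixed-point numbers so that they become Gaussian integers.

\begin{df}[Random Fixed-Point Signal]
Let $L_0,L$ be positive integers. A vector $\xx$ is \emph{$(L_0,L)$-random on $S$} if it vanishes outside $S$, its entries in $S$ are independent, and each of them is uniform on a lattice square of side $2^L$ contained in the disc $|z|\le2^{L+L_0}$. The squares are otherwise arbitrary and are not known to the algorithm.
\end{df}

After division by $2^{L+L_0}$, this is an arbitrary sparse signal whose nonzero entries have been randomly perturbed at scale $2^{-L_0}$ and rounded.

Lifting treats $b_i$ as a linear function of the $k^2$ products $x_j\bar x_l$. We use instead that $b_i=y_i\bar y_i$ is a factorization in $\GG$. Fix, by a deterministic rule, one Gaussian prime above each rational prime. Let $b=|y|^2\ne0$ with $y\in\GG$, and let $p^e$ be the exact power of a rational prime $p$ dividing $b$. Take $e$ copies of the chosen Gaussian prime if $p\not\equiv3\pmod4$, and $e/2$ copies otherwise. Sorting all these by decreasing modulus gives the \emph{canonical list} $\pi_1,\pi_2,\dots$ of $b$. With the notation $\pi^+=\pi$ and $\pi^-=\bar\pi$, unique factorization gives
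\begin{equation}\label{eq:orient}
y=\text{unit}\cdot\prod_\mu\pi_\mu^{\epsilon_\mu}\qquad\text{for some signs }\epsilon_\mu\in\{+,-\}.
\end{equation}
The missing phase has thus become a choice of \emph{orientation} for each prime. The canonical list is computable in deterministic polynomial time from the factorization of $b$, using square roots of $-1$ modulo $p$ \cite{Schoof} and the Euclidean algorithm.

\begin{ex}[Orienting Two Primes]
Let $\yy=(x_1,x_2,x_1+x_2)$ and $\bb=(65,85,194)$. Up to units and conjugation, $y_1$ is either $(2+\ii)(3+2\ii)=4+7\ii$ or $(2+\ii)(3-2\ii)=8-\ii$. Only the first choice can be completed to a solution of $y_1+y_2-y_3=0$, namely by $y_2=9-2\ii$ and $y_3=13+5\ii$.
\end{ex}

In CPR the linear relations among the $y_i$ depend on the unknown support, and there are exponentially many joint orientations. We therefore put the candidates from all rows into one list and search for short integer relations in it.

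The following informal count explains the design. A list of $m$ numbers with $L$ bits has accidental relations with coefficients of about $L/m$ bits. To keep $m$ small, we enumerate orientations only for primes with more than $\ell$ bits and absorb the other primes into the coefficients. The true relations then have coefficients of roughly $\ell$ bits, so we need $m\ll T:=L/\ell$. The \emph{mean} number of candidates in one row is of order $T$, which is too many. But a typical row has about $\ln T$ such primes, as in the theorem of Hardy and Ramanujan \cite{HR}, and so only about $T^{\ln2}$ candidates. Since $\ln2<1$, a polynomially large $T$ leaves room. The main work is to prove that wrong orientations, which depend on $\xx$ in a complicated way, do not create misleading short relations.

\section{Computational Aspects}
\subsection{Short Relations}
A \emph{relation} for $v\in\GG^m$ is a vector $c\in\GG^m$ with $c^Tv=0$.

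\begin{lem}[Short Relations]\label{lem:lll}
Given $v\in\GG^m$ and an integer $H$, one can compute in polynomial time a set $\Short(v,H)$ of relations, each of Euclidean norm at most $2^mH$, whose integer span contains every relation of norm at most $H$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:lll}]
The relations form a lattice in $\Ze^{2m}$. Compute a basis \cite{KB}, reduce it by the LLL algorithm to $e_1,e_2,\dots$, and keep the vectors of norm at most $2^mH$. The Gram--Schmidt vectors satisfy $\|e_j\|^2\le2^{s-1}\|e_s^*\|^2$ for $j\le s$ \cite[(1.7)]{LLL}. Suppose $c=\sum_{j\le s}n_je_j$ with $n_s\ne0$ and $\|c\|\le H$. Then $\|e_s^*\|\le H$, so $e_1,\dots,e_s$ are all kept.
\end{proof}

\subsection{The Algorithm}
Let the integer $M\ge1$ bound the moduli of the letters of the alphabet, and let $\gamma\in\GG$ be a greatest common divisor of their differences. Let $0<\delta<1/2$, and let $C_0$ be a sufficiently large constant depending only on $M$. Put
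\begin{equation}\label{eq:par}
J=\lceil C_0N/\delta\rceil,\quad \ell_1=\lfloor L/J^{40}\rfloor,\quad \ell_2=J^{37}\ell_1,\quad r=\lceil50\ln J\rceil,\quad m=N2^r,
\end{equation}
and $H_1=2^{2J\ell_1}$, $H_2=2^{2J\ell_2}$. A Gaussian prime $\pi$ is \emph{small} if $|\pi|\le2^{\ell_1}$ and \emph{large} if $|\pi|>2^{\ell_2}$. The \emph{graph} of a Hermitian matrix joins two distinct indices when the corresponding entry is nonzero. We write $A_j$ for column $j$ and $A_S$ for the columns in $S$.

\medskip
\noindent\textbf{Algorithm 1: Compressive Phase Retrieval via Factoring.} The algorithm reports failure if an instruction cannot be carried out.
\begin{enumerate}
\item \emph{List candidates.} Factor each $b_i$. Let $\pi_{i1},\dots,\pi_{ir}$ be the entries of its canonical list that are not small, padded at the end with ones. Form the vector $z\in\GG^m$ with entries
\[
z_{i,\epsilon}=\prod_{\mu=1}^r\pi_{i\mu}^{\epsilon_\mu},\qquad i\le N,\quad\epsilon\in\{+,-\}^r.
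\]
\item \emph{Orient the large primes.} For $c\in\GG^m$, positions $\mu\ne\nu$ and signs $e,e'$, define the partial sum
\[
\sigma_{i\mu\nu}(c;e,e')=\sum_{\epsilon:\ \epsilon_\mu=e,\ \epsilon_\nu=e'}c_{i,\epsilon}z_{i,\epsilon}.
\]
For each large $\pi_{i\nu}$ with $\nu>1$, find $c\in\Short(z,H_1)$ and $e,e'$ with $\sigma_{i1\nu}(c;e,e')\ne0$. Mark this entry if $e\neq e'$. Let $w_i$ be the product of the whole canonical list of $b_i$, with the marked entries conjugated.
\item \emph{Find the subspace.} Let $v=(w_1,\dots,w_N,\bar w_1,\dots,\bar w_N)$. Let $\Pi$ be the orthogonal projector onto
\[
\{u\in\Ce^{2N}:c^Tu=0\text{ for all }c\in\Short(v,H_2)\}.
\]
Split the graph of $\Pi$ into two connected components, each containing exactly one of $i$ and $N+i$ for every $i$. Restrict $v$ and $\Pi$ to each component. This gives two pairs $(\hat\ww,Q)$ indexed by the $N$ rows.
\item \emph{Find the support.} For either pair, compute a $\Ze$-basis of $\{c\in\GG^N:c^TQ=0\}$. Label column $j$ by the residues of $c^T(A_j-A_1)/\gamma$ modulo $1+\ii$, as $c$ runs over this basis. Let $\hat S$ be the set of columns whose label is not unique.
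\item \emph{Find the signal.} Let $\hat P$ be the orthogonal projector onto $\range A_{\hat S}$. For each pair, seek a diagonal unitary $\hat\Lambda$ with $\hat\Lambda_{11}=1$ and $Q=\hat\Lambda\hat P\hat\Lambda^H$, by propagating along a spanning tree of the graph of $\hat P$. If there is none, discard the pair. Otherwise output the solution of $A_{\hat S}\hat\xx_{\hat S}=\hat\Lambda^{-1}\hat\ww$, extended by zero.
\end{enumerate}

We will assume $L\ge L_0J^{75}$, which gives $m\le L$. All linear algebra is exact over $\Qe(\ii)$. Apart from the $N$ factorizations, the running time is therefore polynomial in $n$ and $L$. Note that Steps 1--3 do not use the matrix.

\section{Analysis}
The analysis has five subsections. The first three treat Steps 1--3 for a fixed matrix $B$, which will later be $A_S$. The fourth treats random matrices and proves the recovery guarantee. The last applies the method to distances in the plane.

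\begin{df}[Regular Matrix]\label{df:reg}
A matrix $B\in\GG^{N\times k}$ of rank $k<N$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] every diagonal matrix that maps $\range B$ into itself is a multiple of the identity;
\item[(R2)] for each $i$, the other rows can be split into two sets, neither of which has row $i$ in its span.
\end{enumerate}
\end{df}

Condition (R2) is the complexity-one condition of Green and Tao \cite{GT}. It implies that no row is zero. Let $P$ be the orthogonal projector onto $\range B$. Condition (R1) implies that the graph of $P$ is connected, since the coordinate projection onto a component commutes with $P$. It also implies that $\range B$ contains no standard basis vector. Hence for each $i$ some vector in the left kernel of $B$ has a nonzero $i$th entry.

Throughout Sections~\ref{sec:div}--\ref{sec:rows}, $B$ is regular with entries of modulus at most $M$, the vector $\xx\in\GG^k$ is $(L_0,L)$-random on all its coordinates, $\yy=B\xx$, and $L\ge L_0J^{75}$. The letter $C$ denotes constants that depend on $M$ but not on $C_0$. Put
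\[
X=2^L,\qquad Y=2^{L+\ell_1},\qquad\Delta=(kM)^k.
\]
By Cramer's rule, the left and right kernels of any submatrix of $B$ are spanned by vectors over $\GG$ with entries of modulus at most $\Delta$.

Since $50\ln2<35$, we have $2^r\le2J^{35}$. Also $\ell_1\ge L_0J^{35}$. For large $C_0$ it follows that
\begin{equation}\label{eq:ineq}
\begin{gathered}
40m\le J^{36}\le J\ell_1,\qquad \ell_2\le L/J^3,\qquad L\le2J^{40}\ell_1\le\ell_1^3,\\
\max\{N\Delta,\ 24k\Delta^3,\ kM2^{L_0},\ NM4^N\}\le2^{\ell_1}.
\end{gathered}
\end{equation}
In particular $|y_i|\le Y$ for all $i$.

\subsection{Analysis Using Divisibility}\label{sec:div}
Sums over primes and divisors in $\GG$ are taken up to units. Mertens' theorems for the progressions modulo $4$ \cite{MV} give, for $t\ge2$,
\begin{equation}\label{eq:mertens}
\sum_{|\pi|\le t}|\pi|^{-2}=\ln\ln t+O(1),\qquad\sum_{|\pi|\le t}|\pi|^{-2}\ln|\pi|=O(\ln t).
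\end{equation}
For $y_i\ne0$, fix a representation \eqref{eq:orient} of $y_i$. Let $g_i$ be the product of its unit and its small primes. Let $h_i$ be the product of its unit and all its primes that are not large.

\begin{lem}[Typical Factorizations]\label{lem:typ}
With probability at least $1-CN/J$, all $y_i$ are nonzero, each has at most $r$ prime factors that are not small (counted with multiplicity), and
\begin{equation}\label{eq:smooth}
\prod_i|g_i|\le2^{J\ell_1},\qquad\prod_i|h_i|\le2^{J\ell_2}.
\end{equation}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:typ}]
Fix $i$, choose $j$ with $B_{ij}\ne0$, and condition on all entries of $\xx$ except $x_j$. Then $\Pr(y_i=0)\le X^{-2}$. For $d\ne0$, the condition $d\mid y_i$ confines $x_j$ to at most one residue class modulo $d/\gcd(d,B_{ij})$. Points of this class are at distance at least $|d|/M$ from each other. A packing argument gives
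\begin{equation}\label{eq:div}
\Pr(d\mid y_i)\le C(|d|^{-2}+X^{-2}).
\end{equation}
All expectations below are restricted to the event $y_i\ne0$.

By \eqref{eq:mertens} and \eqref{eq:div},
\[
\Ee\log_2|h_i|\le C\sum_{|\pi|\le2^{\ell_2}}\ \sum_{e\ge1:\,|\pi|^e\le Y}(|\pi|^{-2e}+X^{-2})\log_2|\pi|
\le C\ell_2+C\frac{4^{\ell_2}\log_2Y}{X^2}\le C\ell_2.
\]
Likewise $\Ee\log_2|g_i|\le C\ell_1$. By Markov's inequality, \eqref{eq:smooth} fails with probability at most $CN/J$.

Let $\Omega$ be the number of prime factors of $R=y_i/g_i$, with multiplicity. Let $\psi$ be the multiplicative function with $\psi(\pi^e)=\frac14(\frac54)^{e-1}$ for $e\ge1$. Then $(5/4)^\Omega=\sum_{d\mid R}\psi(d)$. If $\Omega\ge1$, the term $d=R$ is at most one fifth of this sum. Every other divisor satisfies $|d|\le Y2^{-\ell_1}=X$. Hence, also when $\Omega=0$,
\[
(5/4)^\Omega\le\frac54\sum_{d\mid R,\ |d|\le X}\psi(d).
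\]
Taking expectations and using \eqref{eq:div} and \eqref{eq:mertens},
\[
\Ee(5/4)^\Omega\le C\prod_{2^{\ell_1}<|\pi|\le X}\Big(1+\frac{1/4}{|\pi|^2-5/4}\Big)\le C(L/\ell_1)^{1/4}\le CJ^{10}.
\]
Since $50\ln(5/4)>11$, we have $(5/4)^r\ge J^{11}$. Thus $\Pr(\Omega>r)\le C/J$. A union bound over the rows completes the proof.
\end{proof}

\subsection{Analysis Using Bilinear Sums}
We now show that wrongly oriented pairs of large primes contribute nothing to a short relation. The reason is that $u\bar v$ cannot imitate an additive function of $uv$. The first lemma expresses this as a bilinear exponential sum estimate, in the manner of Weyl and Vinogradov. Write $\mathbf e(t)=\exp(2\pi\ii t)$, and let $\|t\|_{\mathbb T}$ be the distance from a real $t$ to $\Ze$. Integrals over $\alpha$ and $\beta$ run over $[0,1]+\ii[0,1]$. For $w\in\GG$, the integral $\int\mathbf e(\re\alpha w)\,d\alpha$ equals $1$ if $w=0$ and $0$ otherwise.

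\begin{lem}[Mixed Bilinear Sums]\label{lem:bil}
Let $u,v$ be independent and uniform on lattice squares of sides $U,V\ge W\ge1$. Let $c_3,c_4\in\GG$ be not both zero. Then
\[
\int\sup_{\beta\in\Ce}\Big|\Ee\,\mathbf e\big(\re[\alpha(c_3u\bar v+c_4\bar uv)+\beta uv]\big)\Big|\,d\alpha\le6W^{-1/5}.
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:bil}]
Write $u=u_1+\ii u_2$ and $v=v_1+\ii v_2$. The phase is a real bilinear form $\sum_{a,b}\theta_{ab}u_av_b$. Expanding it gives
\begin{equation}\label{eq:theta}
\theta_{11}+\theta_{22}=2\re[\alpha(c_3+c_4)],\qquad\theta_{12}-\theta_{21}=2\im[\alpha(c_3-c_4)].
\end{equation}
Neither expression involves $\beta$. At least one of them, which we call $\phi(\alpha)$, is a nonzero integer linear form in $(\re\alpha,\im\alpha)$. It is therefore uniformly distributed modulo $1$.

Put $\tau=4W^{-1/5}$. We may assume $\tau\le1$. Suppose that for a given $\alpha$ and some $\beta$ the expectation has modulus at least $\tau$. Fix $a,b$. For some values of the two coordinates other than $u_a,v_b$, the conditional expectation also has modulus at least $\tau$. So there is a real $\eta$ with
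\[
\Ee_{v_b}\big|\Ee_{u_a}\mathbf e((\theta_{ab}v_b+\eta)u_a)\big|\ge\tau.
\]
The inner modulus is at least $\tau/2$ for at least $\tau V/2\ge2$ values of $v_b$. The geometric series bound $|\Ee_{u_a}\mathbf e(tu_a)|\le1/(2U\|t\|_{\mathbb T})$ shows that these values satisfy $\|\theta_{ab}v_b+\eta\|_{\mathbb T}\le1/(\tau W)$. Two of them differ by a positive integer $q_{ab}\le4/\tau$. Subtracting gives
\[
\|q_{ab}\theta_{ab}\|_{\mathbb T}\le2/(\tau W).
\]
Let $q$ be the product of the two integers $q_{ab}$ that belong to $\phi$ in \eqref{eq:theta}. Then $1\le q\le16/\tau^2$ and $\|q\phi(\alpha)\|_{\mathbb T}\le16/(\tau^2W)$. The set of $\alpha$ for which such a $q$ exists has measure at most $512/(\tau^4W)=2W^{-1/5}$. Outside this set the supremum is at most $\tau$, and inside it is at most $1$.
\end{proof}

\begin{lem}[Counting Mixed Solutions]\label{lem:count}
Let $\mathcal Q$ be a lattice square of side $Z$, and let $f_1,f_2:\mathcal Q\to\GG$ be arbitrary functions. Let $y_0,D\in\GG$ with $D\ne0$, and let $2\le W\le Y$. For each nonzero $G\in\GG$ let
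\[
F_G(u,v)=c_1uv+c_2\bar u\bar v+c_3u\bar v+c_4\bar uv,
\]
where $c_1,\dots,c_4\in\GG$ depend arbitrarily on $G$. Call $(s,t)\in\mathcal Q^2$ \emph{bad} if there are $G,u,v\in\GG$ with $0<|Guv|\le Y$, $|u|,|v|\ge W$ and $(c_3,c_4)\ne(0,0)$ such that
\begin{equation}\label{eq:two}
Guv=y_0+D(s+t),\qquad F_G(u,v)=f_1(s)+f_2(t).
\end{equation}
Then the fraction of bad pairs is at most $C(Y/Z)^2(\log Y)^2W^{-1/5}$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $U,V$ be the powers of two with $U/2<|u|\le U$ and $V/2<|v|\le V$. There are $O(\log^2Y)$ choices of $(U,V)$. For each choice $0<|G|\le4Y/(UV)$, which leaves $O(Y^2/(UV)^2)$ values of $G$.

Fix $U,V$ and $G$ with $(c_3,c_4)\ne(0,0)$. Let $u$ and $v$ range over the full centered lattice squares of sides $2U+1$ and $2V+1$. This can only increase the number of solutions of \eqref{eq:two}. Define
\[
E(\alpha,\beta)=\sum_{u,v}\mathbf e\big(\re[\alpha F_G(u,v)+\beta Guv]\big),\qquad
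T_j(\alpha,\beta)=\sum_{s\in\mathcal Q}\mathbf e\big(\re[\alpha f_j(s)+\beta Ds]\big).
\]
By orthogonality, the number of solutions $(u,v,s,t)$ is at most $\iint|E||T_1||T_2|\,d\beta\,d\alpha$. Since $s\mapsto Ds$ is injective, $\int|T_j|^2d\beta=Z^2$ for every $\alpha$. By Cauchy--Schwarz, the number of solutions is at most $Z^2\int\sup_\beta|E|\,d\alpha$.

The terms with $c_1$ and $c_2$ only replace the coefficient $\beta G$ of $uv$ by $\beta G+\alpha c_1+\overline{\alpha c_2}$. Lemma~\ref{lem:bil} therefore bounds the number of solutions by $CZ^2(UV)^2W^{-1/5}$. Sum over $G,U,V$ and divide by $Z^4$.
\end{proof}

\begin{thm}[Wrong Orientations Cancel]\label{thm:cancel}
With probability at least $1-1/J$, the following holds whenever Step 1 succeeds. Let $c$ be any relation for $z$ with $\|c\|\le2^mH_1$. Let $\pi_{i\mu},\pi_{i\nu}$ be large, with $\mu\ne\nu$, and suppose $\pi_{i\mu}^e\pi_{i\nu}^{e'}$ divides $y_i$. Then
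\[
\sigma_{i\mu\nu}(c;e,-e')=\sigma_{i\mu\nu}(c;-e,e')=0.
\]
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Fix $c\in\GG^m$ and $i,\mu,\nu,e,e'$. Let $\mathcal E$ be the set of possible values of $\xx$ for which these data violate the statement. We bound $\Pr(\mathcal E)$ and then take a union bound.

For each row $l$, the sum $\sum_\epsilon c_{l,\epsilon}z_{l,\epsilon}$ is a function $\Phi_l(y_l)$ of $y_l$ alone. Set $\Phi_l=0$ where Step 1 is undefined. On $\mathcal E$ we have $\sum_l\Phi_l(y_l)=0$.

On $\mathcal E$, put $u=\pi_{i\mu}^e$, $v=\pi_{i\nu}^{e'}$ and $G=y_i/(uv)$. Deleting positions $\mu$ and $\nu$ from the canonical list of $b_i$ leaves the canonical list of $|G|^2$. So the remaining $r-2$ entries $\pi_{i\cdot}$ are determined by $G$. Grouping the terms of $\Phi_i$ by $(\epsilon_\mu,\epsilon_\nu)$ gives $\Phi_i(y_i)=F_G(u,v)$, with coefficients $c_1,\dots,c_4$ that depend only on $G$ and the fixed data. For values of $G$ that do not arise, set these coefficients to zero. The two partial sums in the statement are $c_3u\bar v$ and $c_4\bar uv$. Thus $(c_3,c_4)\ne(0,0)$ on $\mathcal E$.

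Next we separate the other rows. Let $I_1,I_2$ be the split given by (R2). There are $\zeta_1,\zeta_2\in\GG^k$, with entries of modulus at most $\Delta$, such that $B\zeta_j$ vanishes on $I_j$ and $D_j=(B\zeta_j)_i\ne0$. Put
\[
\xi_1=D_2\zeta_1,\qquad\xi_2=D_1\zeta_2,\qquad D=D_1D_2.
\]
The entries of $\xi_1,\xi_2$ have modulus at most $kM\Delta^2\le\Delta^3$.

Let $Z=\lfloor X/(12k\Delta^3)\rfloor$, so that $Y/Z\le2^{2\ell_1}$ by \eqref{eq:ineq}. Let $s,t$ be independent and uniform on $\{0,\dots,Z-1\}+\ii\{0,\dots,Z-1\}$. Enlarge each of the $k$ squares that define $\xx$ by $3Z\Delta^3$ on every side. Let $\xx'$ be uniform on the product of the enlarged squares, independently of $s,t$. The enlargement multiplies the number of points by at most $(1+1/(2k))^{2k}<3$. For every $s,t$, the enlarged product contains $\mathcal E-s\xi_1-t\xi_2$. Therefore
\[
\Pr(\xx\in\mathcal E)\le3\Pr(\xx'+s\xi_1+t\xi_2\in\mathcal E).
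\]

Condition on $\xx'$. The $i$th entry of $B(\xx'+s\xi_1+t\xi_2)$ is $y_0+D(s+t)$, where $y_0=(B\xx')_i$. The entries in $I_2$ depend only on $s$, and those in $I_1$ only on $t$. So $-\sum_{l\ne i}\Phi_l$ has the form $f_1(s)+f_2(t)$. Membership in $\mathcal E$ now makes $(s,t)$ bad in the sense of Lemma~\ref{lem:count}, with $W=2^{\ell_2}$. We conclude that
\[
\Pr(\mathcal E)\le C\,2^{4\ell_1}L^2\,2^{-\ell_2/5}.
\]

By \eqref{eq:ineq}, the number of vectors $c$ with $\|c\|\le2^mH_1$ is at most
\[
(3\cdot2^mH_1)^{2m}\le2^{2m(m+2+2J\ell_1)}\le2^{6mJ\ell_1}\le2^{3\ell_2/20}.
\]
There are at most $4Nr^2$ choices of the other data, and $4CNr^2L^2\le2^{\ell_1}$ for large $C_0$. The total probability is at most $2^{5\ell_1-\ell_2/20}\le1/J$.
\end{proof}

\subsection{Recovery Up to Row Phases}\label{sec:rows}

\begin{thm}[Recovery of the Subspace]\label{thm:sub}
Let $B$ be regular with entries of modulus at most $M$. Let $\xx$ be $(L_0,L)$-random on all $k$ coordinates, with $L\ge L_0J^{75}$. With probability at least $1-\delta/2$, Steps 1--3 applied to $\bb=|B\xx|^2$ return the pair
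\begin{equation}\label{eq:pair}
(\Lambda B\xx,\ \Lambda P\Lambda^H)
\end{equation}
and its complex conjugate, in some order. Here $\Lambda$ is a diagonal unitary matrix with entries in $\Qe(\ii)$.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:sub}]
In addition to the events of Lemma~\ref{lem:typ} and Theorem~\ref{thm:cancel}, we require that
\begin{equation}\label{eq:indep}
\rho^T\xx+\rho'^T\bar\xx\ne0\quad\text{for all nonzero }(\rho,\rho')\in\GG^{2k}\text{ with entries of modulus at most }2^{5J\ell_2}.
\end{equation}
For fixed $(\rho,\rho')\ne0$, the left side is a nonzero real-linear function of the $2k$ real coordinates of $\xx$. It vanishes with probability at most $2^{-L}$. There are at most $2^{24kJ\ell_2}\le2^{L/2}$ choices of $(\rho,\rho')$. So all three events hold with probability at least $1-CN/J\ge1-\delta/2$. Assume that they hold. Then Step 1 succeeds.

\emph{Step 2.} Write $y_l=g_lz_{l,\epsilon^l}$, where $\epsilon^l$ comes from the fixed representation of $y_l$. Fix $i$. Choose $\kappa\in\GG^N$ with $\kappa^TB=0$, $\kappa_i\ne0$ and entries of modulus at most $\Delta$. Define $c^*$ by $c^*_{l,\epsilon^l}=\kappa_lg_l$, with all other entries zero. This is a relation for $z$ of norm at most $N\Delta2^{J\ell_1}\le H_1$.

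If $\pi_{i\nu}$ is large and $\nu>1$, then $\pi_{i1}$ is large too, and
\[
\sigma_{i1\nu}(c^*;\epsilon^i_1,\epsilon^i_\nu)=\kappa_iy_i\ne0.
\]
The partial sum is linear in $c$. By Lemma~\ref{lem:lll}, it is nonzero for some member of $\Short(z,H_1)$, so the search in Step 2 succeeds. By Theorem~\ref{thm:cancel}, every nonzero partial sum that the search can find has $ee'=\epsilon^i_1\epsilon^i_\nu$.

It follows that one of $w_i,\bar w_i$ has all its large primes oriented as in $y_i$. Call this number $w_i'$. Then
\[
w_i'=\lambda_iy_i,\qquad\lambda_i=h_i'/h_i,\qquad h_i'\in\GG,\quad|h_i'|=|h_i|.
\]
Put $\Lambda=\diag(\lambda_i)$.

\emph{Step 3.} For the analysis, exchange coordinates $i$ and $N+i$ where necessary, so that $v=(\Lambda\yy,\overline{\Lambda\yy})$. Let $\mathcal V=\{c\in\Ce^N:c^T\Lambda B=0\}$. We claim that the complex span of $\Short(v,H_2)$ is $\mathcal V\oplus\overline{\mathcal V}$.

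The space $\mathcal V$ is spanned by the vectors $(\prod_lh_l')\Lambda^{-1}\kappa$, where $\kappa\in\GG^N$ lies in the left kernel of $B$ and has entries of modulus at most $\Delta$. These vectors lie in $\GG^N$ and have norm at most $N\Delta2^{J\ell_2}\le H_2$. Padded with zeros, they and their conjugates are relations for $v$. This proves one inclusion.

Conversely, let $(c,c')\in\Short(v,H_2)$, and put
\[
\rho^T=\Big(\prod_l|h_l|^2\Big)c^T\Lambda B,\qquad\rho'^T=\Big(\prod_l|h_l|^2\Big)c'^T\overline{\Lambda B}.
\]
These vectors lie in $\GG^k$ and satisfy $\rho^T\xx+\rho'^T\bar\xx=0$. Their entries have modulus at most $2^{2J\ell_2}NM4^NH_2\le2^{5J\ell_2}$. By \eqref{eq:indep}, $\rho=\rho'=0$. This proves the claim.

Thus $\Pi$ is block diagonal, with blocks $\Lambda P\Lambda^H$ and its conjugate. Each block has the same graph as $P$, which is connected. The two components are therefore these blocks.
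\end{proof}

The phases $\Lambda$ are still unknown. They do not hide the support, because they disappear modulo $1+\ii$. Recall that $\GG/(1+\ii)=\mathbb F_2$.

\begin{lem}[Parity Ignores Phase]\label{lem:par}
Let $B\in\GG^{N\times k}$ have rank $k$. Let $\mathcal C\subset\mathbb F_2^N$ be the reduction of $\{\kappa\in\GG^N:\kappa^TB=0\}$ modulo $1+\ii$. Then $\dim\mathcal C=N-k$. For every diagonal unitary $\Lambda$ over $\Qe(\ii)$, the lattice $\{c\in\GG^N:c^T\Lambda B=0\}$ and its conjugate also reduce to $\mathcal C$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:par}]
The left kernel has torsion-free quotient in $\GG^N$. So it is a direct summand of rank $N-k$, which gives the dimension.

Write $\lambda_i=a_i/a_i'$ with $a_i,a_i'\in\GG$. They have equal norms, so they contain the same power of $1+\ii$. After cancelling it, $a_i\equiv a_i'\equiv1$. The maps $c\mapsto(\prod_la_l')\Lambda c$ and $\kappa\mapsto(\prod_la_l)\Lambda^{-1}\kappa$ carry each of the two lattices into the other and preserve residues. Conjugation also preserves residues.
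\end{proof}

\subsection{Analysis for Random Matrices}

\begin{thm}[Guaranteed Recovery]\label{thm:main}
Fix a probability distribution whose support $\mathcal A\subset\GG$ is finite and has at least two elements. There is a constant $C_1$, depending only on this distribution, with the following property. Let $0<\delta<1/2$ and
\[
q=\lceil C_1\ln(n/\delta)\rceil,\qquad6q\le k\le n,\qquad N=k+3q,\qquad L\ge C_1L_0(k/\delta)^{75}.
\]
Let $A\in\GG^{N\times n}$ have i.i.d.\ entries with the given distribution. Let $S$ be any fixed set of $k$ indices, and let $\xx$ be $(L_0,L)$-random on $S$ and independent of $A$.

Then, with probability at least $1-\delta$, Algorithm 1 applied to the exact data $\bb=|A\xx|^2$ finds $\hat S=S$, and its output is as follows.
\begin{enumerate}
\item[(a)] If $\mathcal A$ is not contained in a line through $0$, it outputs only $\xx$, up to a global phase.
\item[(b)] Otherwise it outputs $\xx$ and $\bar\xx$, each up to a global phase.
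\end{enumerate}
Apart from factoring $b_1,\dots,b_N$, the algorithm is deterministic and takes time polynomial in $n$ and $L$.
\end{thm}

If more intensities are available, the algorithm uses the first $k+3q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the smallest probability of a letter, and put $B=A_S$. We use two elementary facts.

(F1) Suppose a vector has independent coordinates, none of which takes any value with probability above $1-p$. Then it lies in a given subspace of codimension $t$ with probability at most $(1-p)^t$. This holds over any field, since on the subspace some $t$ coordinates are determined by the others \cite{Odl}.

(F2) Suppose $f:\mathcal A^k\to\Ce$ is not identically zero and is a sum of functions of at most $d$ coordinates each. Then $f\ne0$ with probability at least $p^d$. This is clear for constant $f$. Otherwise, for some coordinate and two letters, the difference of the two restrictions of $f$ is not identically zero. This difference is a sum of functions of at most $d-1$ coordinates. Wherever it is nonzero, one of the two letters makes $f$ nonzero. Induction on $d$ proves the fact.

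\emph{Condition (R2).} Split the rows other than $i$ into two sets of at most $N/2\le3k/4$ rows. Each span has codimension at least $k/4\ge q$. By (F1), (R2) fails with probability at most $2N(1-p)^q$.

\emph{Rank and condition (R1).} Apply (F1) to the columns one at a time. It shows that the first $k+q$ rows have rank $k$, except with probability at most $k(1-p)^q$. Condition on these rows and choose a basis among them. Let $f_1,\dots,f_k$ be the linear forms that give the coordinates of a row vector $a$ in this basis.

Call a pair $\{s,t\}$ of distinct indices \emph{good} if $f_sf_t$ is not identically zero on $\mathcal A^k$. If a pair is not good, taking differences in two variables shows that $f_sf_t$ has no cross terms. It is then a diagonal quadratic form of rank two. So $f_s=\alpha a_j+\beta a_l$ with $\alpha\beta\ne0$, and $f_t$ is proportional to $\alpha a_j-\beta a_l$. Hence $s$ determines $t$, and the pairs that are not good form a matching. As $k\ge3$, the good pairs form a connected graph.

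By (F2), except with probability at most $k^2(1-p^2)^q$, every good pair has $f_s(a)f_t(a)\ne0$ for some row $a$ among the next $q$ rows. This implies the following statement.
\begin{quote}
($*$) If $R\in\Ce^{k\times k}$ satisfies $aR\in\Ce a$ for each of the first $k+2q$ rows $a$, then $R$ is a multiple of the identity.
\end{quote}
Indeed, the basis rows are left eigenvectors of $R$, and an eigenvector with $f_s(a)f_t(a)\ne0$ forces their $s$th and $t$th eigenvalues to agree.

If a diagonal $\Theta$ preserves $\range B$, then $\Theta B=BR$ for some $R$. By ($*$), $R$ is scalar. No row is zero by (R2), so $\Theta$ is scalar too. Thus $B$ is regular.

Since $N\le3k/2$, the assumption on $L$ gives $L\ge L_0J^{75}$ for large $C_1$. So Theorem~\ref{thm:sub} applies conditionally on $A$. We assume its conclusion from now on.

\emph{Step 4.} By Lemma~\ref{lem:par}, columns $j$ and $l$ have the same label exactly when $(A_j-A_l)/\gamma$ reduces to an element of $\mathcal C^\perp$. This holds for all $j,l\in S$. The space $\mathcal C^\perp$ depends only on $B$ and has codimension $3q$.

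For $j\notin S$ and $l\ne j$, condition on all columns except $A_j$. By the definition of $\gamma$, each coordinate of $(A_j-A_l)/\gamma$ takes each of the two residues with probability at least $p$. By (F1), every column outside $S$ has a unique label, except with probability at most $n^2(1-p)^{3q}$. Then $\hat S=S$.

\emph{Step 5.} The graph of $P$ is connected. So the pair \eqref{eq:pair} gives $\hat\Lambda=\Lambda/\lambda_1$ and the output $\lambda_1\xx$. In case (b), $P$ is real and $\bar B$ is a unimodular multiple of $B$. The conjugate pair then gives $\bar\xx$ up to a global phase.

In case (a), we show that the conjugate pair is discarded. If it is kept, then $\bar B=\Theta BR$ for an invertible diagonal $\Theta$ and an invertible $R$. So $\bar a\in\Ce\,aR$ for every row $a$. By ($*$), at most one invertible $R$, up to a scalar, has this property for the first $k+2q$ rows. Condition on those rows, and fix this $R$ if it exists. Each of the last $q$ rows must be a zero of all the functions
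\[
\Psi_{jl}(a)=(aR)_j\bar a_l-(aR)_l\bar a_j.
\]

Suppose that all $\Psi_{jl}$ vanish identically on $\mathcal A^k$. For distinct $j,l,s$, varying $a_s$ gives $R_{sj}\bar a_l=R_{sl}\bar a_j$. Varying $a_l$ then gives $R_{sj}=0$. So $R$ is diagonal. Taking $a_j=a_l\ne0$ gives $R_{jj}=R_{ll}\ne0$. Hence $a_j\bar a_l$ is real for any two letters, which contradicts the assumption of case (a).

Some $\Psi_{jl}$ is therefore not identically zero. By (F2), the last $q$ rows are all zeros of it with probability at most $(1-p^2)^q$.

The exceptional probabilities for $A$ sum to at most $7n^2e^{-p^2q}\le\delta/2$ when $C_1$ is large. Theorem~\ref{thm:sub} contributes another $\delta/2$.
\end{proof}

\begin{cor}[Quantum Recovery and Optimality]\label{cor:q}
Under the assumptions of Theorem~\ref{thm:main}, a quantum algorithm produces the same output in time polynomial in $n$ and $L$, with probability at least $1-2\delta$. For the same signals, no decoder recovers $\xx$ up to global phase and conjugation with probability above $2^{-L/2}$ from fewer than $k$ intensities with matrix entries in $\mathcal A$ and matrix independent of $\xx$.
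\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:q}]
For the first claim, factor the intensities by Shor's algorithm \cite{Shor}.

For the second, fix the matrix and put $X=2^L$. The signal is uniform on $X^{2k}$ points, while $\bb$ takes at most $(2k^2M^24^{L_0}X^2)^{k-1}$ values. A circle meets a lattice square of side $X$ in at most $2X$ points. So any given output is correct for at most $4X$ signals. The success probability is at most $4(2k^2M^24^{L_0})^{k-1}/X\le2^{-L/2}$.
\end{proof}

\subsection{Distances in the Plane}
Theorem~\ref{thm:sub} also applies to structured matrices. With factoring and exact data, it extends the one-dimensional theorem of \cite{CGT} to the plane under the same connectivity assumptions.

\begin{cor}[Planar Reconstruction]\label{cor:plane}
There is an absolute constant $C_2$ with the following property. Let $\Gamma$ be a simple $2$-connected graph with $N$ edges. Place its vertices independently and uniformly on a lattice square of side $2^L$, where $L\ge C_2(N/\delta)^{75}$. Given $\Gamma$, the exact squared edge lengths and their factorizations, the positions can be found up to congruence in polynomial time, with probability at least $1-\delta$. If $\Gamma$ is $3$-connected, it need not be given and is recovered as well.
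\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Condition on the position of one vertex and translate it to $0$. The other positions form a $(1,L)$-random vector. Let $B$ be an oriented incidence matrix with the column of this vertex deleted.

For an edge $uv$, split the other edges into those that meet $u$ and those that do not. Neither set contains a path from $u$ to $v$, which gives (R2). A diagonal matrix that preserves $\range B$ also preserves the left kernel. The kernel vectors supported on a given cycle form a line, so the matrix is constant on each cycle. Any two edges lie on a common cycle, which gives (R1). Theorem~\ref{thm:sub} and Step 5 now give the positions up to congruence.

Steps 1--3 do not use $\Gamma$. The code $\mathcal C$ of Lemma~\ref{lem:par} lies in the binary cycle space and has the same dimension, so the two are equal. A graph with this cycle space can be found in polynomial time \cite{Tutte}. If $\Gamma$ is $3$-connected, this graph is $\Gamma$ by Whitney's theorem \cite{Whitney}. A different orientation only changes signs in $\Lambda$, so Step 5 applies as before.
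\end{proof}

\section{Conclusion and Discussion}
For random fixed-point complex signals of large polynomial word length, with $k\ge C\log n$ and exact data, CPR from $k+O(\log n)$ unstructured intensities reduces to integer factoring. In this model the quadratic barrier does not hold for quantum algorithms. A proof that it holds for all classical polynomial-time algorithms would also prove that factoring is hard.

Several questions remain. We do not know whether factoring can be avoided. The exponent $75$ has not been optimized, and it would be interesting to determine the shortest word length that permits efficient recovery. Finally, changing an intensity by one unit destroys its factorization. A subquadratic method for complex signals that survives even exponentially small noise, with matrices over a fixed alphabet, would need a different idea.

\begin{thebibliography}{99}\small
\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh. New conditions for sparse phase retrieval. arXiv:1310.1351.
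\bibitem{AHSS} A. Andoni, D. Hsu, K. Shi and X. Sun. Correspondence retrieval. \emph{COLT}, 2017.
\bibitem{AV} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
\bibitem{BR} S. Bahmani and J. Romberg. Efficient compressive phase retrieval with constrained sensing vectors. \emph{NIPS}, 2015.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{SUPER} S. Cai, M. Bakshi, S. Jaggi and M. Chen. SUPER: Sparse signals with unknown phases efficiently recovered. arXiv:1401.4269.
\bibitem{CLM} T. T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann. Statist.} 44, 2016.
\bibitem{CGT} R. Connelly, S. J. Gortler and L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.
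\bibitem{Elser} V. Elser. The complexity of bit retrieval. arXiv:1601.03428.
\bibitem{GKZ} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890.
\bibitem{GT} B. Green and T. Tao. Linear equations in primes. \emph{Ann. of Math.} 171, 2010.
\bibitem{HR} G. H. Hardy and S. Ramanujan. The normal number of prime factors of a number $n$. \emph{Quart. J. Math.} 48, 1917.
\bibitem{HS} N. Howgrave-Graham and M. Szydlo. A method to solve cyclotomic norm equations $f*\bar f$. \emph{ANTS}, 2004.
\bibitem{KB} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
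\bibitem{LV} X. Li and V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. arXiv:1209.4785.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan. \emph{Multiplicative Number Theory I}. Cambridge University Press, 2007.
\bibitem{MRB} M. L. Moravec, J. K. Romberg and R. G. Baraniuk. Compressive phase retrieval. \emph{Wavelets XII}, SPIE, 2007.
\bibitem{NS} P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. \emph{CRYPTO}, 1999.
\bibitem{Odl} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.
\bibitem{OYDS} H. Ohlsson, A. Y. Yang, R. Dong and S. S. Sastry. Compressive phase retrieval from squared output measurements via semidefinite programming. arXiv:1111.6323.
\bibitem{Schoof} R. Schoof. Elliptic curves over finite fields and the computation of square roots mod $p$. \emph{Math. Comp.} 44, 1985.
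\bibitem{Shor} P. W. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
\bibitem{Tutte} W. T. Tutte. An algorithm for determining whether a given binary matroid is graphic. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{Whitney} H. Whitney. 2-isomorphic graphs. \emph{Amer. J. Math.} 55, 1933.
\end{thebibliography}
\end{document}
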